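# Iteration Complexity of Dual Coordinate Descent for Large Regularization Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent for linear SVM is slow when the parameter $C$ is large. Global linear convergence gives a bound of $O(C\log(C/\epsilon))$ cycles, in which every digit of accuracy costs order $C$. We show that this cost is paid only once, and we determine it. On every data set, cyclic coordinate descent takes $\tau C+o(C)+O(\log(1/\epsilon))$ cycles, where $\tau$ is the time at which an explicit piecewise linear path solves a linear program. No uniqueness or non-degeneracy is assumed. The $o(C)$ term is bounded if the path has finitely many pieces, as it always does for gradient projection. For cyclic coordinate descent, this term can exceed $C^\eta$ for any given $\eta<1$. The bound $O(C+\log(1/\epsilon))$ holds for all feasible descent methods.

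**Keywords:** coordinate descent, iteration complexity, feasible descent methods, support vector machines, cutoff

## 1. Introduction

This paper concerns the problem

$$\min_{\alpha\in[0,C]^l} f(\alpha),\quad\text{where } f(\alpha)\equiv\tfrac12\|E\alpha\|^2+b^\top\alpha \tag{1}$$

and $E$ has no zero column. If $b=-\mathbf 1$ and the column $E_i$ is the $i$th training instance multiplied by its label, then (1) is the dual of L1-loss SVM without a bias term. The classifier is $E\alpha$. The dual of L1-loss support vector regression also has this form. A standard solver is cyclic coordinate descent (Hsieh et al., 2008). Let $T(C,\epsilon)$ be the first iteration, or cycle, at which $f(\alpha^r)-f^*\le\epsilon$.

Wang and Lin (2014) proved that each cycle reduces $f-f^*$ by a fixed fraction. Their fraction has order $1/C$, so $T(C,\epsilon)=O(C\log(C/\epsilon))$, and they named the effect of $C$ on the running time as a topic for further study. We ask whether the running time has an exact price per unit of $C$. That is, does $T(C,\epsilon)/C$ converge, and does the limit depend on $\epsilon$? We prove that

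$$T(C,\epsilon)=\tau C+o(C)+O(\log(1/\epsilon)), \tag{2}$$

where $\tau$ depends only on the data and the order of updates. The method therefore has a *cutoff*. Its steps stay above a fixed length for about $\tau C$ cycles, and then it converges at a linear rate independent of $C$.

The contraction factor of Wang and Lin has been generalized and sharpened, for example by Necoara et al. (2019) and, for problem (1), by Gladin and Ibodova (2026). No such factor can give (2). On non-separable data the first cycle removes $O(1)$ from a gap of order $C$, so every valid factor is at least $1-O(1/C)$. Local rates and active-set identification have been studied by Luo and Tseng (1993), Klopfenstein et al. (2020) and Nutini et al. (2022). These results do not determine the iteration at which the local rate begins. For large $C$, Keerthi and Lin (2003) described the optimal solutions, and Kao et al. (2004) used that description to explain the slowness of decomposition methods.

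Several of our tools have precedents. On a fixed polyhedron, convex quadratic programs have an error bound with a linear and a square-root regime (Li, 1995), and error bounds translate into complexity bounds (Bolte et al., 2017). Lu and Yang (2023) gave a two-stage analysis of a first-order method for linear programming. Our first theorem is of this kind, with constants that do not change with the right-hand side of the constraints. The path defining $\tau$ is an obliquely reflected motion, or a solution of a Skorokhod problem (Dupuis and Ishii, 1991). Such problems can have spiraling and non-unique solutions (Bernard and El Kharroubi, 1991), so compactness alone does not identify the limit of the iterates. We identify it by subtracting a linear drift, a device familiar from projection methods for inconsistent constraints (Bauschke and Borwein, 1994).

Section 2 states the results and Section 3 gives examples. Section 4 proves the additive bound, Section 5 proves (2), and Section 6 shows that its $o(C)$ term cannot be replaced by a smaller power of $C$. Section 7 concludes, and two auxiliary lemmas are proved in the appendices.

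## 2. Main Results

Our first result applies to a wider class of problems $\min_{x\in\mathcal X}f(x)$.

**Assumption 2.1** *The set $\mathcal X=\{x\mid Ax\le d\}$ is non-empty, and $f(x)=g(Ex)+b^\top x$ with $E\neq0$. The function $g$ is differentiable and $\sigma_g$ strongly convex, $\nabla f$ is $\rho$ Lipschitz continuous, and $f^*\equiv\inf_{\mathcal X}f$ is finite.*

We write $[\cdot]^+_{\mathcal X}$ for the projection onto $\mathcal X$ and $N_{\mathcal X}(x)$ for the normal cone at $x$.

**Definition 2.2 (Feasible Descent Methods; Luo and Tseng, 1993)** *A feasible descent method starts from $x^0\in\mathcal X$ and satisfies*

$$x^{r+1}=[x^r-\omega_r\nabla f(x^r)+e^r]^+_{\mathcal X},\qquad \|e^r\|\le\beta\|x^{r+1}-x^r\|,$$

$$f(x^r)-f(x^{r+1})\ge\gamma\|x^{r+1}-x^r\|^2, \tag{3}$$

*where $\omega_r\ge\underline\omega>0$, $\beta\ge0$ and $\gamma>0$.*

Let $\theta$ be the largest value of $1/\sigma_{\min}(F)$ over matrices $F$ made of linearly independent rows of $A$ and $E$. For each set $J$ of rows of $A$, define the closed cone

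$$V_J\equiv\{E^\top v+A_J^\top u\mid u\ge0\}.$$

Let $\delta>0$ be the minimum of $1$ and the non-zero values of $\operatorname{dist}(-b,V_J)$. Finally, put

$$L\equiv\rho+\frac{1+\beta}{\underline\omega},\qquad \phi\equiv\frac{\theta^2L^2}{2\sigma_g},\qquad q\equiv\frac{\phi}{\phi+\gamma}.$$

None of these constants involves $d$ or $x^0$.

**Theorem 2.3 (Additive Complexity)** *Under Assumption 2.1, let $M\equiv f(x^0)-f^*$. Every feasible descent method satisfies*

$$f(x^r)-f^*\le M\,q^{\,r-L^2M/(\gamma\delta^2)},\quad\forall r\ge0, \tag{4}$$

$$\sum_{r\ge0}\|x^{r+1}-x^r\|\le\frac{LM}{\gamma\delta}+\frac{\sqrt{M/\gamma}}{1-\sqrt q}. \tag{5}$$

We return to (1). We fix $\alpha^0\ge0$ and take $C\ge\max(1,\|\alpha^0\|_\infty)$ and $0<\epsilon\le1$. Constants denoted by $c$ or hidden in $O(\cdot)$ may depend on the data, the method and $\alpha^0$. They never depend on $C$, $r$ or $\epsilon$. The relevant linear program is

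$$p^*\equiv\min_{a\in P}b^\top a,\quad\text{where } P\equiv\{a\in[0,1]^l\mid Ea=0\}. \tag{6}$$

Clearly $p^*\le0$. For SVM, Gordan's theorem shows that $p^*=0$ exactly when a hyperplane through the origin strictly separates the data.

**Corollary 2.4** *For a feasible descent method on (1) with $\underline\omega,\beta,\gamma$ independent of $C$,*

$$T(C,\epsilon)=O(1+|p^*|C+\log(1/\epsilon)).$$

*If $p^*<0$, then also $T(C,\epsilon)=\Omega(C)$ as $C\to\infty$.*

To find the coefficient of $C$, we specify the method. Let $Q\equiv E^\top E$.

**Definition 2.5 (Matrix Splitting Methods; see Luo and Tseng, 1991)** *Let $B+B^\top-Q$ be positive definite. On a box $\mathcal X$, the method with matrix $B$ takes as $\alpha^{r+1}$ the point of $\mathcal X$ satisfying*

$$B(\alpha^{r+1}-\alpha^r)+\nabla f(\alpha^r)\in-N_{\mathcal X}(\alpha^{r+1}). \tag{7}$$

This variational inequality is strongly monotone, so it has exactly one solution. Cyclic coordinate descent is the case where $B$ is the lower triangular part of $Q$, including the diagonal. Gradient projection with step size $\omega<2/\|Q\|$ is the case $B=I/\omega$.

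These are feasible descent methods with $\omega_r=1$ and $e^r=(I-B)(\alpha^{r+1}-\alpha^r)$. Testing (7) at $\alpha^r$ gives (3) with $2\gamma=\lambda_{\min}(B+B^\top-Q)$. Since there are finitely many orders, Corollary 2.4 also covers coordinate descent with a new permutation in every cycle.

For $a\in P$, define

$$\mathcal K(a)\equiv\{v\mid v_i\ge0\text{ if }a_i=0,\ v_i\le0\text{ if }a_i=1\},\qquad \mathcal T(a)\equiv\mathcal K(a)\cap\ker E.$$

Thus $\mathcal T(a)$ is the cone of feasible directions of $P$ at $a$.

**Definition 2.6 (Limit Path)** *The velocity $v(a)$ is the unique $v\in\mathcal T(a)$ such that*

$$(Bv+b)^\top v=0\quad\text{and}\quad(Bv+b)^\top u\ge0,\ \ \forall u\in\mathcal T(a). \tag{8}$$

*The limit path is the continuous function $a:[0,\infty)\to P$ with $a(0)=0$ such that, for each $t$,*

$$a(t+h)=a(t)+h\,v(a(t))\quad\text{for all sufficiently small }h\ge0.$$

*Its arrival time $\tau$ is the first $t$ with $b^\top a(t)=p^*$.*

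Strong monotonicity again gives existence and uniqueness in (8). Lemma 5.1 shows that the path is well defined and that $\tau$ is finite.

**Theorem 2.7 (Cutoff)** *For every problem (1) and every matrix splitting method, there is a function $W(C)=o(C)$ with the following properties.*

1. *For all $r$, $\ \|\alpha^r-Ca(r/C)\|\le W(C)$.*
2. *If $r\le\tau C-W(C)$, then $f(\alpha^r)-f^*>1$ and $\|\alpha^{r+1}-\alpha^r\|\ge\delta/L$.*
3. *If $r\ge\tau C+W(C)$, then $f(\alpha^r)-f^*\le q^{\,r-\tau C-W(C)}$.*

*In particular,*

$$\tau C-W(C)\le T(C,\epsilon)\le\tau C+W(C)+\frac{\log(1/\epsilon)}{\log(1/q)}+1.$$

*If the limit path has finitely many linear pieces, then $W$ can be taken constant. This is always the case when $B$ is symmetric.*

For cyclic coordinate descent, the path can turn infinitely often before time $\tau$. The window $W(C)$ can then be almost as long as the run.

**Theorem 2.8 (Wide Windows)** *For every $\eta<1$, there is an SVM training set on which cyclic coordinate descent from $\alpha^0=0$ satisfies*

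$$T(C,1)\ge\tau C+C^\eta\quad\text{for all sufficiently large }C.$$

## 3. Examples: Cyclic Coordinate Descent for SVM

### 3.1 Values of the Arrival Time

Suppose $\ker E$ is spanned by a vector $z>0$. Then $z^\top Bz=\frac12\sum_i\|E_i\|^2z_i^2$, and the path is one segment with velocity $z\,(\mathbf 1^\top z)/(z^\top Bz)$. For every order of updates,

$$\tau=\frac{\sum_i\|E_i\|^2z_i^2}{2\,(\max_iz_i)\sum_iz_i}.$$

In general the order matters. Take one feature and $l$ identical instances, half with each label, so that $E_i=\pm1$. If the labels alternate, the velocity is $2\cdot\mathbf 1$ and $\tau=1/2$. If the data are sorted by label, only the first unsaturated variable of each class moves, with velocity $2$. Then $\tau=l/4$.

### 3.2 L1 Loss and L2 Loss

Let $E=[1,\,-1]$. By Theorem 2.7, the L1-loss dual takes $C/2+O(1+\log(1/\epsilon))$ cycles.

The L2-loss dual, as written by Wang and Lin (2014), removes the upper bounds and adds $\|\alpha\|^2/(2C)$. Its solution is $(C,C)$. With $\kappa=1+1/C$, direct calculation from $\alpha^0=0$ gives the gap

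$$\tfrac12C^2\kappa(\kappa^2-1)\kappa^{-4r},\quad r\ge1.$$

This problem takes about $(C/4)\log(C/\epsilon)$ cycles. Thus the strongly convex dual really does pay order $C$ for every digit, whereas the L1-loss dual does not.

### 3.3 Warm Start

A common practice is to solve a sequence of problems with increasing $C$ and to scale each solution for use in the next (DeCoste and Wagstaff, 2000). The quality of the scaled point was studied by Kao et al. (2004) and Chu et al. (2015). Theorem 2.3 lets us count the iterations.

**Corollary 3.1** *Let $C\ge2$. Start from zero with the parameter $C/2^k\in[1,2)$. Whenever the gap is at most $1$, double both the parameter and $\alpha$, until the parameter equals $C$. Then continue to accuracy $\epsilon$. The total number of cycles is $O(\log C+\log(1/\epsilon))$.*

On non-separable data, warm start therefore reduces the dependence on $C$ from linear to logarithmic. The proof is at the end of Section 4.

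## 4. Proofs of the Additive Bounds

The idea is that a small subgradient can occur only on a face where the linear term can be canceled exactly. On such a face, the strong convexity of $g$ controls the gap.

**Lemma 4.1** *Under Assumption 2.1, let $x\in\mathcal X$ and $s\in\nabla f(x)+N_{\mathcal X}(x)$. If $\|s\|<\delta$ or $b=0$, then*

$$f(x)-f^*\le\frac{\theta^2}{2\sigma_g}\|s\|^2.$$

**Proof** Let $J$ be the active set at $x$. Then $s=E^\top\nabla g(Ex)+b+A_J^\top u$ for some $u\ge0$, so $\operatorname{dist}(-b,V_J)\le\|s\|$. Either hypothesis gives $-b\in V_J$. By Lemma A.1, there are $u'\ge0$ and $v'$ with

$$-b=E^\top v'+A_J^\top u',\qquad\|v'-\nabla g(Ex)\|\le\theta\|s\|.$$

For $z\in\mathcal X$ we have $A_J(z-x)\le0$, and hence $b^\top(z-x)\ge-v'^\top E(z-x)$. Therefore

$$f(z)-f(x)\ge(\nabla g(Ex)-v')^\top E(z-x)+\frac{\sigma_g}{2}\|E(z-x)\|^2\ge-\frac{\theta^2\|s\|^2}{2\sigma_g}.\qquad\blacksquare$$

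**Proof of Theorem 2.3** Write $\Delta^r\equiv x^{r+1}-x^r$. The optimality condition of the projection gives

$$s^r\equiv\nabla f(x^{r+1})-\nabla f(x^r)+\frac{e^r-\Delta^r}{\omega_r}\in\nabla f(x^{r+1})+N_{\mathcal X}(x^{r+1}),\qquad\|s^r\|\le L\|\Delta^r\|. \tag{9}$$

Call a step *long* if $\|\Delta^r\|\ge\delta/L$, and *short* otherwise. By (3), there are at most $L^2M/(\gamma\delta^2)$ long steps, and their total length is at most $LM/(\gamma\delta)$.

For a short step, Lemma 4.1 and (3) give

$$f(x^{r+1})-f^*\le\phi\|\Delta^r\|^2\le\frac\phi\gamma\big(f(x^r)-f(x^{r+1})\big). \tag{10}$$

So a short step multiplies the gap by at most $q$, which proves (4). By (3), the $k$th short step has length at most $\sqrt{q^{k-1}M/\gamma}$. Summing proves (5). ∎

For problem (1), linear programming duality provides $w_0$ such that $(b+E^\top w_0)^\top a\ge p^*$ on $[0,1]^l$. Also, $f(Ca)=Cb^\top a$ for $a\in P$. Hence, for feasible $\alpha$,

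$$f(\alpha)\ge Cp^*+\tfrac12\|E\alpha-w_0\|^2-\tfrac12\|w_0\|^2,\qquad Cp^*-\tfrac12\|w_0\|^2\le f^*\le Cp^*. \tag{11}$$

**Lemma 4.2 (Bounded Classifier)** *For a feasible descent method on (1), we have $\|E\alpha^r\|=O(1)$, $\|\alpha^{r+1}-\alpha^r\|=O(1)$, and*

$$f(\alpha^r)-f^*=b^\top\alpha^r-Cp^*+O(1). \tag{12}$$

*The constants depend only on $E,b,\underline\omega,\beta,\gamma$ and $\|E\alpha^0\|$.*

**Proof** The function $f_0(\alpha)\equiv\frac12\|E\alpha\|^2$ has no linear term, and its minimum on the box is zero. Applying Lemma 4.1 to $f_0$ with the vector $s^r-b$ from (9) gives

$$\|E\alpha^{r+1}\|\le\theta(L\|\Delta^r\|+\|b\|).$$

From (3),

$$f_0(\alpha^r)-f_0(\alpha^{r+1})\ge\gamma\|\Delta^r\|^2-\|b\|\|\Delta^r\|. \tag{13}$$

If $\|\Delta^r\|\ge\|b\|/\gamma$, then $f_0$ does not increase. Otherwise $\|E\alpha^{r+1}\|\le\theta\|b\|(1+L/\gamma)$. By induction $E\alpha^r$ is bounded, and then (13) bounds $\Delta^r$. Equation (12) follows from (11). ∎

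**Proof of Corollary 2.4** By (12), $M=|p^*|C+O(1)$, so (4) gives the upper bound. By Lemma 4.2, the gap after $r$ iterations is at least $|p^*|C-O(1+r)$. This gives the lower bound. ∎

**Proof of Corollary 3.1** Suppose $\alpha$ has gap at most $1$ for a parameter $C'$. By (11), $E\alpha=O(1)$, so

$$f(2\alpha)=2f(\alpha)+\|E\alpha\|^2\le2C'p^*+O(1).$$

By (11) again, $2\alpha$ has gap $O(1)$ for the parameter $2C'$. From (4), each stage before the last takes $O(1)$ cycles, and the last takes $O(1+\log(1/\epsilon))$. ∎

## 5. Proof of Theorem 2.7

We first establish the properties of the path. We then show that the iterates follow each of its pieces, and finally join the pieces.

**Lemma 5.1** *The limit path exists, is unique and is Lipschitz continuous. The time $\tau$ is finite, the path is constant after $\tau$, and for some $c_0>0$,*

$$b^\top a(t)-p^*\ge c_0(\tau-t),\quad\forall t\le\tau. \tag{14}$$

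*If $B$ is symmetric, the path has finitely many pieces.*

**Proof** There are at most $3^l$ cones $\mathcal T(a)$, and hence finitely many velocities. A path is continuous with a bounded right derivative, so it is Lipschitz. Two paths that agree before time $t$ agree at $t$ and slightly beyond, which gives uniqueness. A path defined on $[0,t)$ with $t$ finite has a limit in $P$. It can be continued from that limit because $v(a)$ is a feasible direction. This gives existence on $[0,\infty)$.

By (8), $v(a)=0$ exactly when $a$ solves (6). At all other points, $b^\top v=-v^\top Bv\le-c_0$ for some $c_0>0$. This proves (14) and the statements about $\tau$.

For the last claim, let $v=v(a)\ne0$ and $a'=a+tv\in P$. If $u\in\mathcal T(a')$, then $tv+hu\in\mathcal T(a)$ for small $h>0$. Hence (8) gives $(Bv+b)^\top u\ge0$. The velocity therefore remains $v$ until the last point of the ray in $P$.

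At that point the new velocity $v'\ne v$ satisfies $(Bv+b)^\top v'\ge0=(Bv'+b)^\top v'$. For symmetric $B$, this implies

$$v^\top Bv\ge v'^\top Bv'+(v-v')^\top B(v-v')>v'^\top Bv'.$$

No velocity can recur, so there are finitely many pieces. ∎

The next lemma is the main step. After we subtract the motion along a ray, the iterates are those of the same method on another problem. That problem has a small initial gap, so (5) applies to it.

**Lemma 5.2 (Tracking a Segment)** *Fix $a\in P$, $v=v(a)$ and $\bar t>0$ with $a+\bar tv\in P$. There is a constant $c$ such that, for all $C$, $k$ and $D$, the inequality $\|\alpha^k-Ca\|\le D$ implies*

$$\|\alpha^{k+j}-Ca-jv\|\le c(1+D),\quad 0\le j\le\bar tC.$$

**Proof** Write $\mathcal K\equiv\mathcal K(a)$. Let $x^j$ be generated by (7) on the larger box $Ca+\mathcal K$, starting from $x^0=\alpha^k$. Put $u^j\equiv x^j-Ca-jv$. We first show that

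$$\|u^j\|\le D'\equiv c(1+D),\quad\forall j\ge0. \tag{15}$$

By (8) and Farkas' lemma, $Bv+b=s-E^\top\bar w$ for some $\bar w$ and some $s$ with $s^\top u\ge0$ on $\mathcal K$. Because $Ev=0$, we also have $s^\top v=0$. Define

$$h(u)\equiv\tfrac12\|Eu-\bar w\|^2+s^\top u,\qquad\mathcal K_j\equiv\mathcal K-jv.$$

The boxes $\mathcal K_j$ increase with $j$ because $v\in\mathcal K$. Their union $\mathcal K_\infty$ is obtained from $\mathcal K$ by deleting the constraints on coordinates with $v_i\ne0$. On this union, $h\ge0$.

Using $Ea=Ev=0$, we can rewrite the iteration as

$$B(u^{j+1}-u^j)+\nabla h(u^j)\in-N_{\mathcal K_{j+1}}(u^{j+1}). \tag{16}$$

Since $u^j\in\mathcal K_{j+1}$, the decrease condition (3) holds for $h$. By Lemma 4.2, $Eu^0=E\alpha^k$ is bounded, so $H\equiv h(u^0)\le c(1+D)$. Summing (3) and applying Cauchy's inequality,

$$\|u^j-u^0\|\le\sqrt{jH/\gamma}. \tag{17}$$

If $v=0$, let $j_0=0$. Otherwise let $j_0=\lceil H/(\gamma v_{\min}^2)\rceil$, where $v_{\min}$ is the smallest non-zero $|v_i|$. For $j>j_0$ and $v_i\ne0$, (17) shows that $x_i^j-x_i^0$ is non-zero and has the sign of $v_i$. The deleted constraints are therefore inactive at $u^j$.

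It follows that from $j_0$ onward, (16) is the matrix splitting method for $h$ on the fixed box $\mathcal K_\infty$. This problem satisfies Assumption 2.1 and does not depend on $C$, $k$ or $D$. Its initial gap is at most $H$. By (5), the remaining iterates travel a distance at most $c(1+H)$. Together with (17) for $j\le j_0$, this proves (15).

By uniqueness in (7), $\alpha^{k+j}=x^j$ as long as the auxiliary iterates stay in $[0,C]^l$. Let $m_0>0$ be the smallest slack at $a$ among the inactive bounds. Each such bound has slack at least $m_0(C-j/\bar t)$ at $Ca+jv$. By (15), the two sequences agree while $j\le\bar t(C-D'/m_0)$. At most $\bar tD'/m_0+1$ iterations remain, and each has bounded length by Lemma 4.2. ∎

We now prove the theorem. Define

$$e_C(t)\equiv\max_{r\le tC}\|\alpha^r-Ca(r/C)\|.$$

Both the iterates and the path have bounded speed. Thus, for $t<t'$,

$$e_C(t')\le e_C(t)+c\big((t'-t)C+1\big), \tag{18}$$

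where $c$ is independent of $t$ and $t'$. If the path is linear on $[t,t']$, Lemma 5.2 with $k=\lfloor tC\rfloor$ gives

$$e_C(t')\le c_{t,t'}\big(1+e_C(t)\big). \tag{19}$$

We have $e_C(0)=\|\alpha^0\|$. If there are finitely many pieces, repeated use of (19) gives $e_C(\tau)=O(1)$. In general, the times $t$ with $e_C(t)=o(C)$ form an interval containing $0$. This interval is closed by (18). It has no largest element by (19) and Definition 2.6. Hence $e_C(\tau)=o(C)$.

Put $\bar e\equiv1+e_C(\tau)$. By (12), the gap at iteration $\lfloor\tau C\rfloor$ is $O(\bar e)$. We apply Theorem 2.3 from this iteration. By (5), the iterates move only $O(\bar e)$ further. By (4), the gap at any later iteration $r$ is at most $q^{\,r-\tau C-c\bar e}$. This gives statements 1 and 3 when $W(C)$ is a large enough multiple of $\bar e$.

For $r\le\tau C$, (12) and (14) give

$$f(\alpha^r)-f^*\ge c_0(\tau C-r)-c\bar e.$$

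After enlarging the multiple, $r\le\tau C-W(C)$ implies that the gap at iteration $r+1$ exceeds $\max(1,\phi\delta^2/L^2)$. By (10), the step cannot be short. This proves statement 2. ∎

## 6. Proof of Theorem 2.8

We construct a reflected motion in seven dimensions and realize it as a limit path. Five coordinates form a slowly shrinking spiral, in the spirit of the cyclic examples of Bernard and El Kharroubi (1991). We choose the spiral so that a deviation nearly doubles at each corner. The sixth coordinate detects the deviation, and the seventh converts it into a delay.

### 6.1 An Unstable Spiral

Indices of the first five coordinates are taken modulo $5$. For a small $\nu>0$, let

$$(\chi_0,\dots,\chi_4)\equiv\left(0,\ 1-\nu,\ \tfrac32-\nu,\ -\tfrac32-\nu,\ -1-\nu\right),\qquad(R_0)_{k-j,\,k}\equiv1+\chi_j.$$

The symmetric part of the $5\times5$ matrix $R_0$ is $(1-\nu)\mathbf 1\mathbf 1^\top+\nu I$, which is positive definite.

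In *phase $k$*, a point $y$ moves with velocity $-\mathbf 1+R_0e_k$, where $e_k$ is a unit vector. So $y_{k-j}$ has velocity $\chi_j$. The phase begins with $y_k=y_{k-1}=0$ and ends when $y_{k+1}=0$. If it begins with $\zeta=(y_{k-2},y_{k-3},y_{k-4})$, then the corresponding triple for phase $k+1$ is

$$G\zeta\equiv(\chi_1t,\ \zeta_1+\chi_2t,\ \zeta_2+\chi_3t),\quad\text{where } t=-\zeta_3/\chi_4. \tag{20}$$

The eigenvalues of $G$ are the roots of

$$\chi_1+\chi_2z+\chi_3z^2+\chi_4z^3=(1-z)(z+2)(z+\tfrac12)-\nu(1+z+z^2+z^3).$$

At $\nu=0$ they are $1$, $-2$ and $-\frac12$, with eigenvectors $\frac19(2,5,2)$, $(-\frac12,-\frac12,1)$ and $(-2,1,1)$. For small $\nu$, denote the nearby eigenvalues by $\lambda$, $-\mu$ and $-\mu'$. Denote the nearby eigenvectors by $\zeta^*$, $\zeta^u$ and $\zeta^s$, with $\mathbf 1^\top\zeta^*=1$. The polynomial is negative at $1$ and decreasing near $1$, so $\lambda<1$. We fix $\nu$ so small that

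$$\eta'\equiv\frac{\log\mu}{\log(\mu/\lambda)}>\eta.$$

The *spiral* consists of phases $0,1,2,\dots$, where phase $k$ begins with the triple $\lambda^k\zeta^*$. It is non-negative and reaches the origin in finite time. Define $\varphi\in\mathbb R^5$ by

$$\varphi^\top y\equiv\frac{\zeta_2^*(y_1+\dots+y_5)-y_1}{5\zeta_2^*-1}.$$

Then $\varphi^\top\mathbf 1=1$. Because $\zeta_2^*$ is the largest entry of $\zeta^*$, we have $\varphi^\top y\ge0$ along the spiral. Equality holds at the beginning of phase $k$ when $k\equiv4\pmod5$.

For a large number $s$, let

$$R\equiv\begin{pmatrix}R_0&0&0\\ \varphi^\top R_0&s&0\\0&s&s^2\end{pmatrix},\qquad \pi\equiv R^{-1}\mathbf 1=\left(\frac{\mathbf 1}{5-4\nu},\ 0,\ s^{-2}\right).$$

Scaling the last two rows and columns by $s^{-1/2}$ and $s^{-1}$ makes the off-diagonal blocks $O(s^{-1/2})$. We can therefore fix $s$ so that $R+R^\top$ is positive definite.

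Given a large integer $N$, define a path $y(t)\in\mathbb R^7$ as follows. The first five coordinates have velocity $-\mathbf 1$ on $[0,N]$, and then follow the spiral. Let $\tau$ be the time at which they reach the origin. Until then, let $y_6=\varphi^\top y_{1:5}$ and $y_7=\tau-t$. Afterwards, let $y=0$. The path is non-negative, and its right derivative satisfies

$$\dot y=-\mathbf 1+R\dot m,\qquad\dot m\ge0,\qquad\dot m_i>0\ \Rightarrow\ y_i=\dot y_i=0. \tag{21}$$

Here $\dot m$ is $0$ on the first segment, $e_k$ in phase $k$, and $\pi$ from time $\tau$ onward.

**Lemma 6.1 (Realization)** *For large $N$, there are a matrix $E$ with $l$ non-zero columns and a matrix $Z\in\mathbb R^{l\times7}$ with the following properties, where $B$ is the lower triangular part of $E^\top E$.*

1. *$\ker E=\operatorname{range}Z$, $\ Z^\top BZ=R^{-1}$, and $Z^\top\mathbf 1=\pi$.*
2. *$(Zx)_i=x_i/y_i(0)$ for $i\le7$, and $Z\mathbf 1>0$.*
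3. *The path $a(t)\equiv Z(y(0)-y(t))$ satisfies $a(t)>0$ for $t>0$, and $a_i(t)\le1/2$ for $i>7$.*

The proof is in Appendix B. We take this $E$ as SVM data, so $b=-\mathbf 1$. The path $a(t)$ lies in $P$, and for $i\le 7$, $a_i=1$ exactly when $y_i=0$. For its velocity $v=-Z\dot y$, (21) gives $Z^\top(Bv-\mathbf 1)=-\dot m$. If $Zx\in\mathcal T(a)$, then $x_i\le0$ whenever $y_i=0$, so (8) holds. Hence $a(t)$ is the limit path and $\tau$ is its arrival time.

### 6.2 The Iterates

For now, start from $\alpha^0=Z\xi$, where

$$\xi\equiv S\mathbf 1-D\,(\zeta^u_3,\zeta^u_2,\zeta^u_1,0,0,0,0).$$

We will choose $D$ large, and then $S$ large. Since $E\alpha^0=0$, the constants of Lemma 4.2 do not depend on either choice. Define

$$x^r\equiv RZ^\top B\alpha^r,\qquad y^r\equiv Cy(0)-x^r.$$

The matrix $I-ZRZ^\top B$ vanishes on $\ker E$. Thus Lemma 4.2 gives $\alpha^r=Zx^r+O(1)$, uniformly in $\xi$. Multiplying (7) by $RZ^\top$ gives

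$$x^{r+1}-x^r=\mathbf 1-RZ^\top n^{r+1},\quad\text{where } n^{r+1}\in N_{[0,C]^l}(\alpha^{r+1}).$$

For large $C$, only the upper bounds of the first seven variables are ever active. Indeed, for $r\ge NC/2$ this follows from statement 1 of Theorem 2.7. For $r\le NC/2$, the same statement excludes all upper bounds. As long as no bound has been active, $x^r=\xi+r\mathbf 1$, and so $\alpha^{r+1}\ge Z\xi-c\mathbf 1>0$ for large $S$. By induction, no lower bound is active either.

For $i\le7$ we have $y_i^r=y_i(0)(C-\alpha_i^r)+O(1)$. Consequently there are a non-decreasing sequence $m^r$ with $m^0=0$, and a constant $K\ge1$ independent of $C$ and $\xi$, such that

$$y^r=Cy(0)-\xi-r\mathbf 1+Rm^r, \tag{22}$$

$$y_i^r\ge-K,\qquad|y_i^{r+1}-y_i^r|\le K,\qquad m_i^r>m_i^{r-1}\ \Rightarrow\ y_i^r\le K. \tag{23}$$

Say that iteration $r$ is a *corner of index $k$* if $y_k^r\le2K$ and $y_{k-1}^r\le2K$. Its *state* is $(y^r_{k-2},y^r_{k-3},y^r_{k-4})$.

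**Lemma 6.2 (One Phase)** *There is a constant $K'$, independent of $C$ and $\xi$, with the following property. Suppose a corner of index $k$ has state $\zeta$, and all entries of $\zeta$ and $G\zeta$ exceed $K'$. Then a later corner of index $k+1$ has a state $\zeta'$ with $\|\zeta'-G\zeta\|\le K'$.*

**Proof** Let $r$ be the given corner. Let $r'\le\infty$ be the first later iteration at which one of $y_{k-2},y_{k-3},y_{k+1}$ is at most $2K$. By (23), among $m_1,\dots,m_5$ only $m_{k-1}$ and $m_k$ increase up to and including $r'$. Write $\Delta$ for the change from $r$ to $r+j\le r'$. From (22),

$$\Delta y_k=-j+\Delta m_k-\nu\Delta m_{k-1},\qquad\Delta y_{k-1}=-j+(2-\nu)\Delta m_k+\Delta m_{k-1}.$$

The coordinate $y_k$ can rise only when $m_k$ rises, so it stays in $[-K,2K]$. The first equation then gives $\Delta m_k\ge j-3K$. Whenever $m_{k-1}$ rises we have $\Delta y_{k-1}\le2K$, so the second equation gives $\Delta m_{k-1}\le8K$. Hence $\Delta m_k=j+O(K)$, and

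$$\Delta y_{k-i}=\chi_ij+O(K),\quad i=0,\dots,4.$$

Since $\chi_4<0$, we have $r'-r\le t+O(K)$, with $t$ as in (20). Up to $r'$, each of $y_{k-2}$ and $y_{k-3}$ is within $O(K)$ of a convex combination of entries of $\zeta$ and $G\zeta$. For large $K'$, both stay above $2K$. Thus $y_{k+1}^{r'}\in(K,2K]$ and $r'-r=t+O(K)$. The claim follows from (20). ∎

### 6.3 The Delay

None of $m_1,\dots,m_5$ increases before $y_4^r=y_5^r$ falls to $2K$. So there is a corner of index $0$ with state $C\zeta^*+D\zeta^u+O(K)$.

We apply Lemma 6.2 repeatedly and expand the errors in the eigenvectors of $G$. The errors along $\zeta^*$ and $\zeta^s$ stay bounded, because $\lambda,\mu'<1$. After $k$ phases, the error along $\zeta^u$ is at most $c\mu^k$, with $c$ independent of $D$. We fix $D\ge2c$. The state at the $k$th corner $r_k$ is then

$$\zeta^k=C\lambda^k\zeta^*+D_k(-\mu)^k\zeta^u+O(1),\quad\text{where } D/2\le D_k\le3D/2. \tag{24}$$

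For a sufficiently small constant $c_1>0$, the hypothesis of Lemma 6.2 holds as long as $D\mu^k\le c_1C\lambda^k$. In that range, $\zeta^k\ge C\lambda^k\zeta^*/2$.

Take the largest $k\equiv9\pmod{10}$ in this range. Then $\mu^k$ and $C\lambda^k$ both have order $C^{\eta'}$. Since $k\equiv4\pmod5$,

$$(5\zeta_2^*-1)\,\varphi^\top y^{r_k}_{1:5}=\zeta_2^*\,\mathbf 1^\top\zeta^k-\zeta_2^k+O(1).$$

The linear function $\zeta\mapsto\zeta_2^*\mathbf 1^\top\zeta-\zeta_2$ vanishes at $\zeta^*$ and is close to $1/2$ at $\zeta^u$. As $k$ is odd, (24) gives $\varphi^\top y_{1:5}^{r_k}\le-cC^{\eta'}$ for large $C$. The last two rows of (22) read

$$y_6^r=\varphi^\top y^r_{1:5}+sm_6^r+O(1),\qquad y_7^r=\tau C-r+sm_6^r+s^2m_7^r+O(1).$$

Since $y_6^{r_k}\ge-K$, the first equation forces $sm_6^{r_k}\ge cC^{\eta'}-O(1)$. The second then gives

$$y_7^r\ge\tau C-r+cC^{\eta'}-O(1),\quad\forall r\ge r_k. \tag{25}$$

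By (12) and Lemma 6.1, the gap equals $\pi^\top y^r+O(1)$. Recall that $\pi\ge0$, that only $\pi_6$ is zero, and that $y^r\ge-K\mathbf 1$. At $r_k$ the gap is $\Omega(C^{\eta'})$ by (24), and it is at least as large at earlier iterations. At later iterations we use (25). Thus, for some $c_2>0$ and all large $C$,

$$f(\alpha^r)-f^*\ge c_2C^{\eta'},\quad\forall r\le\tau C+c_2C^{\eta'}. \tag{26}$$

### 6.4 Starting from Zero

It remains to add instances that load $Z\xi$ during the first two cycles and then have no effect.

By Lemma 6.1, $Z^\top(BZ\mathbf 1-\mathbf 1)=0$. Hence $BZ\mathbf 1+E^\top\hat w=\mathbf 1$ for some $\hat w$. For large $S$,

$$\kappa\equiv BZ\xi+SE^\top\hat w-\mathbf 1\ge\mathbf 1.$$

Put $w^{(0)}=0$, $w^{(i)}=\kappa_iE_i/\|E_i\|^2$ for $1\le i\le l$, and $w^{(l+1)}=S\hat w$. Let $d_j\equiv w^{(j)}-w^{(j-1)}$. For each $j=1,\dots,l+1$, add one new feature and two new columns

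$$E_j'=(h d_j,\ \psi_je_j),\qquad E_j''=(0,\ \psi_je_j/3),\quad\text{where }\psi_j^2\equiv h\big(1-hd_j^\top w^{(j)}\big)$$

and $h>0$ is a small constant. Insert $E'_j,E''_j$ just before $E_j$, with the last pair at the end. Run the method from zero with $C$ large.

In the first cycle, the variable of $E_j'$ becomes $1/h$. This changes the weights of the original features from $w^{(j-1)}$ to $w^{(j)}$. The original variable $j$ then has partial derivative $\kappa_j-1\ge0$ and stays at zero.

Each update for $E_j''$ sets the weight of the $j$th new feature to $3/\psi_j$. From the second cycle onward, the variable of $E_j'$ therefore has partial derivative $2+O(h)$, provided the original weights stay bounded. Since $\|E_j'\|^2=h+O(h^2)$, this variable returns to zero in the second cycle and remains there.

In the second cycle, the original variable $i$ sees the extra weights $S\hat w-w^{(i)}$. Its updates solve $B\alpha+SE^\top\hat w-\kappa-\mathbf 1=0$, which gives $\alpha=Z\xi>0$. The original variables then follow the run of Section 6.2, two cycles late. Lemma 4.2 bounds the weights of that run, including within cycles, independently of $h$ and $C$. So the proviso holds by induction when $h$ is small.

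In (6), the new features force all new variables to be zero. The limit path, $p^*$ and $\tau$ are therefore unchanged. By (12), the gaps of the two runs differ by $O(1)$. Now (26) and $\eta'>\eta$ prove Theorem 2.8. ∎

## 7. Discussions and Conclusions

Our results describe a fixed data set as $C$ grows. The constants $\delta$ and $q$ are of Hoffman type and can be poor, so we do not estimate how large $C$ must be for the term $\tau C$ to dominate. For a new random permutation in each cycle, Corollaries 2.4 and 3.1 hold, but we have not shown that $T(C,\epsilon)/C$ converges. Shrinking heuristics are also outside the analysis.

For a fixed order, the cost of a large $C$ is a single delay of $\tau C+o(C)$ cycles, and $\tau$ does not depend on the requested accuracy. The error in this delay is bounded when the limit path has finitely many pieces, while no bound $O(C^\eta)$ with $\eta<1$ holds for all data. Warm start by doubling reduces the delay to $O(\log C)$.

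## Appendix A. A Form of Hoffman's Bound

The following version of the bound of Hoffman (1952) is standard. We include a proof to identify its constant.

**Lemma A.1** *Let $u\ge0$, $s=E^\top v+A_J^\top u+b$ and $-b\in V_J$. Then there are $u'\ge0$ and $v'$ such that $E^\top v'+A_J^\top u'=-b$ and $\|(v',u')-(v,u)\|\le\theta\|s\|$.*

**Proof** Let $F\equiv[E^\top,A_J^\top]$. Take any solution of $F(\bar v,\bar u)=-b$ with $\bar u\ge0$, and put $z\equiv(\bar v,\bar u)-(v,u)$. Choose a closed orthant $\mathcal O$ containing $z$.

The polyhedron $\{z'\in\mathcal O\mid Fz'=-s\}$ contains $z$ and contains no line. Hence $z=z_1+z_2$, where $z_1$ is a convex combination of its vertices and $z_2\in\mathcal O$. Each vertex is supported on linearly independent columns of $F$, so $\|z_1\|\le\theta\|s\|$. Each entry of $z_1$ lies between zero and the corresponding entry of $z$. Thus $(v',u')\equiv(v,u)+z_1$ has $u'\ge0$. ∎

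## Appendix B. Construction of the Training Data (Lemma 6.1)

The matrix $Z^\top BZ$ is a sum of contributions from the individual features. We first describe the contributions that are available.

Call a list $p_1,\dots,p_n\in\mathbb R^7$ with $n\ge2$ and $\sum_ip_i=0$ a *polygon*, and associate with it the matrix

$$\Gamma\equiv\sum_{j\le i}p_ip_j^\top.$$

Let $\mathcal C$ be the convex cone generated by the matrices of polygons with $p_i^\top\mathbf 1\ne0$ for all $i$. By perturbation, the closure of $\mathcal C$ contains the matrix of every polygon.

The polygon $u,-u$ gives $uu^\top$. Next take the parallelogram $u,v,-u,-v$ and divide each side into many equal edges. Its matrix tends to $vu^\top-uv^\top$. So the closure of $\mathcal C$ contains every matrix with positive semi-definite symmetric part.

The symmetric part of $R^{-1}$ is positive definite, and a convex set has the same interior as its closure. Hence $R^{-1}$ is interior to $\mathcal C$. Enclosing it in a small simplex, we obtain finitely many polygons, with all $p_i^\top\mathbf 1\neq 0$ and with matrices $\Gamma_1,\dots,\Gamma_{\bar k}$, whose non-negative combinations cover a neighborhood of $R^{-1}$. These polygons do not depend on $N$.

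The rows of $Z$ are, in order:

1. the seven rows $e_i^\top/y_i(0)$;
2. for each edge $p$ of each polygon, the row $\pm p^\top/N^2$, with the sign that makes its sum positive;
3. $N^2$ copies of $\pi'^\top/N^2$, where $\pi'$ is chosen so that $Z^\top\mathbf 1=\pi$.

We have $\pi'=\pi+O(1/N)$ and $\pi^\top\mathbf 1>0$. Moreover, $y(0)-y(t)$ equals $t\mathbf 1$ for $t\le N$, and equals $N\mathbf 1+O(1)$ afterwards, uniformly in $N$. Statements 2 and 3 follow for large $N$.

For the $k$th polygon, let $E^{(k)}$ be the row vector with entries $\pm N^2$ at its edges, using the same signs as above, and zeros elsewhere. Then $E^{(k)}Z=0$, and this feature contributes $\Gamma_k$ to $Z^\top BZ$.

Let $E^{(0)}$ be any matrix with kernel $\operatorname{range}Z$, and let $\Gamma_0$ be its contribution. For small $t_0>0$, there are $t_k\ge0$ with

$$R^{-1}-t_0\Gamma_0=\sum_{k\ge1}t_k\Gamma_k.$$

Stacking the matrices $\sqrt{t_k}\,E^{(k)}$ for $k\ge0$ gives a matrix $E$ that satisfies statement 1.

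Finally, a zero column $E_i$ would mean that $Zx=e_i$ for some $x$. If $i>7$, the first seven rows force $x=0$, which is impossible. If $i\le7$, they force $x$ to be a non-zero multiple of $e_i$. Then every polygon edge has zero $i$th coordinate, which contradicts $(R^{-1})_{ii}>0$. ∎
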